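# On the Approximability of the Integrated Production and Distribution Problem with Bidirectional Flows and Reuse

Claude

*Autonomous unpublished manuscript*

In the integrated production and distribution problem with bidirectional flows, the trucks that deliver products also collect used ones, which can be refurbished to meet later demand. We study the multiproduct, multicustomer model of Lei, Zhong, and Chaovalitwongse (2009), with time-invariant costs and zero initial inventories. When the distribution center (DC) has unlimited storage, we give a deterministic polynomial-time algorithm whose cost is within a factor $O(\rho+\log|I|)$ of optimal. Here $|I|$ is the number of products, and $\rho\ge1$ bounds the ratio of the DC's holding cost to the holding cost at each customer and each capacitated supplier. The factor does not depend on the horizon or the number of customers, and all truck, refurbishing, customer storage, and supplier storage capacities are respected. For bounded $\rho$, the factor is best possible up to a constant unless P = NP. If DC storage is limited, or if $\rho$ is unrestricted, then no polynomial-time algorithm achieves a factor $2^{\log^{1-\gamma}N}$ on inputs of size $N$, for any fixed $\gamma>0$, unless NP has quasi-polynomial algorithms.

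*Key words:* approximation algorithm; linear programming relaxation; integrated production and distribution; bidirectional flows; refurbishment

## 1. Introduction

The integrated production and distribution problem (PDP) with bidirectional flows asks for one plan covering production, refurbishment, delivery, and collection. The two flows share trucks and storage space, and the reverse flow is a source of supply for the forward flow. A late pickup at one customer, or an early delivery to another, can therefore force the purchase of new products. In this paper, we ask how close to the optimal cost an efficient algorithm can be guaranteed to come.

The model is due to Lei et al. (2009), who formulated it for a medical equipment leasing network and proposed a heuristic based on partial linear programming (LP) relaxation. Their experiments showed small gaps. Their analytical bound concerns the number of truck trips for one product, one customer, and two periods, with no supplier, so it does not bound the cost of a plan for the network.

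Three streams of research bear on that question. The first treats distribution with forward flows only. Levi et al. (2008b) gave a 1.8-approximation for the one-warehouse multiretailer problem, and Gayon et al. (2017) gave constant factors that allow truckload costs and some retailer capacities. In these models the warehouse can order any quantity, whereas the supply of returns is limited. The second stream treats limited supply at a single stage. It includes constant factors for capacitated multi-item lot sizing (Levi et al. 2008a, Li 2017) and the study of single-commodity fixed-charge transportation by Chen et al. (2025). The third treats lot sizing with remanufacturing at one site. That problem is NP-hard (Retel Helmrich et al. 2014), and Sim (2025) bounds the cost of a remanufacturing-first policy under an assumption on the returns. We know of no approximation guarantee for a network in which returns must be collected from many customers and can then be reused.

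We prove three results, all for time-invariant costs and zero initial inventories.

- If the DC has unlimited storage, the problem has an $O(\rho+\log|I|)$-approximation (Theorem 1). The parameter $\rho$, defined in (4), measures how much more expensive storage is at the DC than at the customers and the capacitated suppliers. The factor is constant when $\rho$ and the number of products are fixed. The base setting in the experiments of Lei et al. (2009) has two products and $\rho=5/3$.
- The term $\log|I|$ is necessary unless P = NP, even with two periods and no holding costs (Theorem 2).
- If either condition on the DC is dropped, no polylogarithmic factor is possible unless NP has quasi-polynomial algorithms (Theorem 3).

Several of our tools come from earlier work. Adding inequalities only as the rounding needs them is the method of Carr et al. (2000), also used by An et al. (2017) and Li (2017). Our inequalities are disjunctive cuts in the sense of Balas (1979). The geometric view of capacitated covering follows Chakrabarty et al. (2010) and Bansal and Pruhs (2014). Our sampling step is inspired by quasi-uniform sampling (Varadarajan 2010, Chan et al. 2012), and our repair step uses the algorithm of Bar-Noy et al. (2001). The main new step is a choice of customer visits that preserves, for every product and period, how much the relaxation can collect and how much delivery it can postpone. Once these visits are fixed, the products can be planned separately.

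In §2, we define the problem and describe the algorithm. In §3, we prove its error bound. The lower bounds are proved in §4, and §5 lists the remaining questions.

## 2. Problem Definition and Solution Approach

The network has one supplier for each product $i\in I$, one DC, and a set $K$ of customers. The periods are $1,\dots,T$. Trucks make direct round trips from the DC. Demand cannot be backlogged, quantities are divisible, and all initial inventories are zero. Returns that reach a supplier can be assessed from the next period on, and a fixed fraction of each assessed batch is refurbished. Suppliers store only used products.

**Input Data** (nonnegative rationals)

- $d_{kit}, r_{kit}$: demand and returns of product $i$ at customer $k$ in period $t$;
- $c>0$, $f_i^P$, $f_k$: truck capacity and round-trip costs;
- $a_i,b_i$: unit costs of production and refurbishment;
- $s_i^a,s_i^b$: fixed costs of production and assessment;
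- $\theta_i\in(0,1]$, $g_i$: recovery rate and refurbishing capacity;
- $h_i^P,h_i^{DC},h_{ki}$ and $w_i^P,w^{DC},w_k$: holding costs and storage capacities, where capacities may be infinite.

**Decision Variables** (nonnegative)

- $Q_{it},R_{it}$: quantities produced and assessed, with binary setup variables $y_{it}^a,y_{it}^b$;
- $X_{it}^P,X_{kit}$ and $Y_{it}^P,Y_{kit}$: forward and reverse shipments on supplier and customer lanes;
- $U_{it}^{DC},U_{kit}$ and $V_{it}^P,V_{it}^{DC},V_{kit}$: serviceable and used inventories;
- $Z_{it}^P,Z_{kt}$: integer numbers of trips.

**Objective Function**

$$
\begin{aligned}
G^*=\min\ &\sum_{i,t}\Big(s_i^ay_{it}^a+s_i^by_{it}^b+a_iQ_{it}+b_i\theta_iR_{it}+f_i^PZ_{it}^P+h_i^PV_{it}^P+h_i^{DC}(U_{it}^{DC}+V_{it}^{DC})\Big)\\
&+\sum_{k,t}f_kZ_{kt}+\sum_{k,i,t}h_{ki}(U_{kit}+V_{kit})
\end{aligned}
$$

subject to the following constraints, for all indices.

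1. Refurbishing and storage capacities:

$$
\begin{gathered}
R_{it}\le g_i,\qquad R_{it}\le V_{i,t-1}^P,\qquad V_{it}^P\le w_i^P,\\
\sum_i(U_{it}^{DC}+V_{it}^{DC})\le w^{DC},\qquad \sum_i(U_{kit}+V_{kit})\le w_k.
\end{gathered}\tag{1}
$$

2. Flow balance:

$$
\begin{aligned}
X_{it}^P&=Q_{it}+\theta_iR_{it},& V_{it}^P&=V_{i,t-1}^P+Y_{it}^P-R_{it},\\
U_{it}^{DC}&=U_{i,t-1}^{DC}+X_{it}^P-\textstyle\sum_kX_{kit},& V_{it}^{DC}&=V_{i,t-1}^{DC}+\textstyle\sum_kY_{kit}-Y_{it}^P,\\
U_{kit}&=U_{ki,t-1}+X_{kit}-d_{kit},& V_{kit}&=V_{ki,t-1}+r_{kit}-Y_{kit}.
\end{aligned}\tag{2}
$$

3. Trucks and setups, with $M$ a large number:

$$
X_{it}^P,\,Y_{it}^P\le cZ_{it}^P,\qquad \sum_iX_{kit},\ \sum_iY_{kit}\le cZ_{kt},\qquad Q_{it}\le My_{it}^a,\qquad R_{it}\le My_{it}^b.\tag{3}
$$

Call this problem $P$. For any sequence $v_t$, write $v[t]=v_1+\dots+v_t$ and $v(s,t]=v[t]-v[s]$. Omitting the index $k$ from $d,r,X$, or $Y$ means summing over customers.

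Let $g_i'=\min\{g_i,w_i^P,r_i[T]\}$, which bounds every assessed batch. Supplier $i$ is *capacitated* if $g_i'<r_i[T]$. Let $\rho\ge1$ be the least number such that

$$
h_i^{DC}\le\rho h_{ki}\ \text{ for all }k,i,\qquad h_i^{DC}\le\rho h_i^P\ \text{ for every capacitated supplier }i.\tag{4}
$$

With uncapacitated suppliers, $\rho=1$ is the usual assumption that customers have nonnegative echelon holding costs.

The difficulty in rounding a relaxation of $P$ is that returns cannot be scaled up. A schedule that collects 99% of what the relaxation collects may have to buy the last 1% at an arbitrarily high price. We therefore require the fractional solution to contain, after doubling, complete feasible flows that avoid certain rarely used setups. These flows show that the quantities collected by our schedule are sufficient.

**The Relaxation**

There are two *modes* of supply, $\sigma\in\{a,b\}$, with outputs $O_{it}^a=Q_{it}$ and $O_{it}^b=\theta_iR_{it}$. Put $O=O^a+O^b$. For $s\le e\le\tau$, let $x_{ki\tau}^\sigma(s,e)$ be the part of $d_{ki\tau}$ made by mode $\sigma$ in period $s$ and delivered in period $e$. For $e\ge\tau$, let $z_{ki\tau}(e)$ be the part of $r_{ki\tau}$ collected in period $e$. These variables satisfy

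$$
\begin{gathered}
\sum_{\sigma,s,e}x_{ki\tau}^\sigma(s,e)=d_{ki\tau},\qquad \sum_{k,\tau,e}x_{ki\tau}^\sigma(s,e)\le O_{is}^\sigma,\qquad \sum_{\tau,\sigma,s}x_{ki\tau}^\sigma(s,e)\le X_{kie},\\
\sum_\tau z_{ki\tau}(e)=Y_{kie},\qquad \sum_ez_{ki\tau}(e)\le r_{ki\tau}.
\end{gathered}\tag{5}
$$

A *flow* $\xi$ is a nonnegative vector of batches, shipments, inventories, and variables $x,z$ that satisfies (1), (2), and (5).

An *operation* is the production of a product, the assessment of a product, a supplier lane, or a customer lane. A *setup* is an operation in a period. Its variable $y_{it}^a$, $y_{it}^b$, $y_{it}^P$, or $y_{kt}$ lies in $[0,1]$ and is called its *mass*. We write $y(L)$ for the mass of a set $L$ of setups. A flow *avoids* $L$ if the corresponding batches and shipments are zero.

A *fractional solution* $(\xi,y,Z)$ consists of a flow and real variables satisfying (3) and

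$$
\begin{gathered}
R_{it}\le g_i'y_{it}^b,\qquad y_{it}^a,\,y_{it}^b,\,y_{it}^P\le Z_{it}^P,\qquad y_{kt}\le Z_{kt},\\
\sum_ex_{ki\tau}^\sigma(s,e)\le d_{ki\tau}y_{is}^\sigma,\qquad \sum_{\sigma,s}x_{ki\tau}^\sigma(s,e)\le d_{ki\tau}y_{ke},\qquad z_{ki\tau}(e)\le r_{ki\tau}y_{ke}.
\end{gathered}\tag{6}
$$

Every plan for $P$ gives a fractional solution of no greater cost: decompose its shipments into paths, and give mass one exactly to the setups it uses.

**Marks and Blocks**

Fix $\eta=2^{-4}$ and $\varepsilon=2^{-17}$. Given a fractional solution, treat each operation as follows. Mark every period of mass greater than $\varepsilon$, and call the other periods *light*. Scan the light periods in order, keeping a running total of their mass. Whenever the total exceeds $\varepsilon$, mark the current period and reset the total. There are at most $y[T]/\varepsilon$ marks.

The marks divide $\{0,\dots,T\}$ into *blocks* $[\alpha,\beta]$, each starting at $0$ or at a mark. For $t\in[\alpha,\beta]$, the *gap at $t$* is $(\alpha,\beta]$. The *tail at $t$* consists of the light periods up to $t$ that follow the last light mark up to $t$, or all light periods up to $t$ if there is no such mark. Gaps and tails have mass at most $\varepsilon$. Each light mark closes a run of light periods of mass at most $2\varepsilon$, so

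$$
\sum_{u\in(s,t],\ u\text{ not in the tail at }t}\min\{1,2y_u\}\ \le\ \text{number of marks in }(s,t].\tag{7}
$$

**Optional Visits**

An *item* is a customer setup $j=(k,e)$ of positive mass that lies in a gap $(\alpha,\beta]$ of lane $k$. The items of one gap form a *group*. We define two *systems* for each product. In each system, item $j$ has an interval $J_j$ on which it is *active*, and a *height* $\lambda_j$:

$$
\begin{aligned}
(i,-):\quad &J_j=[e,\beta],&\lambda_j&=\frac1{y_j}\sum_{\tau\in(\alpha,e]}z_{ki\tau}(e)\ \le\ r_{ki}(\alpha,e],\\
(i,+):\quad &J_j=[\alpha,e-1],&\lambda_j&=\frac1{y_j}\sum_{\tau\in[e,\beta]}\sum_{\sigma,s}x_{ki\tau}^\sigma(s,e)\ \le\ d_{ki}(e-1,\beta].
\end{aligned}\tag{8}
$$

The inequalities follow from (6). A height is a quantity that the visit allows us to collect earlier or deliver later.

For a given system and period $t$, let $H_t$ be the largest $H\ge0$ with

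$$
\sum_{j\text{ active at }t}y_j\min\{\lambda_j,H\}\ge\eta H.
$$

Let $L_t$ be the set of active items higher than $H_t$. We write $L_{it}^-$ or $L_{it}^+$ to identify the system. Then

$$
y(L_t)\le\eta,\qquad \sum_{j\text{ active at }t,\ j\notin L_t}y_j\lambda_j\le\eta H_t.\tag{9}
$$

If $H_t>0$, this holds because the defining inequality is tight. If $H_t=0$, it holds because that inequality fails for small $H>0$.

Call the gaps, the tails, and the sets $L_{it}^\pm$ *basic sets*. A *witness* for a set of setups is a flow $\xi'\le2\xi$ that avoids it. The fractional solution is *stable* if every union of at most eight basic sets has a witness.

The algorithm has three steps.

1. Find a stable fractional solution (Lemma 1).
2. Visit each customer at its marks and at a selected set of items (Lemmas 2–4).
3. For each product, schedule the batches and the supplier shipments (Lemmas 5 and 6, and the proof of Theorem 1).

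## 3. Analysis for the Bound on the Error Ratio

Throughout this section, $w^{DC}=\infty$ and $\rho$ is finite. Problem $P$ is then feasible, because all returns can be stored at the DC. Plain symbols refer to the stable solution, primed symbols to another flow, and hatted symbols to the plan being constructed.

**Lemma 1.** *A stable fractional solution of cost at most $2G^*$ can be found in polynomial time.*

**Proof.** A fractional solution has polynomially many unions $L$ to check, and each has $y(L)\le1/2$. Let $F_L$ be the polyhedron of flows avoiding $L$. If $L$ has no witness, then $2\xi$ lies outside the sum of $F_L$ and the nonnegative orthant. Linear programming gives a vector $p\ge0$ such that $p\cdot\xi'\ge1$ on $F_L$ and $2p\cdot\xi<1$. We take a facet of that sum, or $p=0$ if $F_L$ is empty, so the size of $p$ is polynomial in the input. The inequality

$$
p\cdot\xi+y(L)\ge1
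$$

is violated by the current solution. It holds for every plan, because a plan either avoids $L$ or uses a setup in $L$.

For a cost bound $G$, run the ellipsoid method (Grötschel et al. 1988) with these cuts, and stop at the first stable solution of cost at most $G$. If none is found, the method certifies that $G<G^*$. Since $G^*$ is the value of a linear program with the integer variables fixed, it has polynomial encoding length. It suffices to try $G=0$ and then polynomially many increasing powers of two. ∎

For a set $S$ of items and a given system, define

$$
\operatorname{val}_t(S)=\sum_{\text{groups}}\max\{\lambda_j:\ j\in S\text{ is in the group and active at }t\},
$$

where an empty maximum is zero. The maximum is needed because two visits to one customer may account for the same units. In the next two lemmas, items have arbitrary costs $\varphi_j\ge0$.

**Lemma 2.** *Fix one system and a set $\Lambda$ of items. In polynomial time we can find $S\subseteq\Lambda$, of cost at most $(1024/\eta)\sum_{j\in\Lambda}\varphi_jy_j$, such that $\operatorname{val}_t(S)\ge H_t$ whenever*

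$$
\sum_{j\in\Lambda\text{ active at }t}y_j\min\{\lambda_j,H_t\}\ge\eta H_t/8.\tag{10}
$$

**Proof.** Discard items of height zero, and round the other heights down to powers of two. A *class* consists of the items of $\Lambda$ with the same group and rounded height. Their intervals share an endpoint. When they are ordered by decreasing interval length, those active at any period form a prefix.

For each class and integer $l$, the periods at which the active mass lies in $(2^{l-1},2^l]$ form an interval. If it is nonempty, create a *piece* with this interval, the rounded height, and mass $2^l$. Represent the piece by the cheapest item in the shortest prefix of mass greater than $2^{l-1}$, and give it that item's cost. The representative is active throughout the piece.

Lay out the class along an axis according to mass. The representative costs no more than any item occupying part of $(2^{l-2},2^{l-1}]$. These ranges are disjoint, so the sum of cost times mass over all pieces is at most $4\sum_\Lambda\varphi_jy_j$. Also, the active pieces of a group have distinct heights, all powers of two. Hence pieces of total active height $2H_t$ have representatives of value at least $H_t$.

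It remains to cover a requirement of $2H_t$ by pieces at every period satisfying (10). Let piece $n$ have height $\ell_n$, and let $\zeta_n$ be $64/\eta$ times its mass. Its mass is below $2\varepsilon$, so $\zeta_n\le1$. By (10), the active pieces satisfy $\sum\zeta_n\min\{\ell_n,H_t\}\ge4H_t$. Suppose a set $A$ of pieces leaves a residual requirement $\Delta\in(0,2H_t]$ at $t$. Then $A$ contributes less than $2H_t$ to that sum, and

$$
\sum_{n\notin A\text{ active}}\zeta_n\min\{\ell_n,\Delta\}\ \ge\ \frac{\Delta}{2H_t}\sum_{n\notin A\text{ active}}\zeta_n\min\{\ell_n,H_t\}\ \ge\ \Delta.\tag{11}
$$

We now apply the algorithm of Bar-Noy et al. (2001) in primal-dual form. Start with $A=\emptyset$. Choose a period $t$ with the largest residual $\Delta$, and raise a multiplier that charges each active piece $n\notin A$ at rate $\min\{\ell_n,\Delta\}$. Add to $A$ the first piece whose cost is fully charged. Repeat until all requirements are covered, and then delete unnecessary pieces in reverse order.

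Consider an iteration $(t,A,\Delta)$. Each surviving piece outside $A$ is indispensable at some period, even with all of $A$ present. Among such pieces that are active at $t$, take those indispensable at a period no later than $t$. They are all active at the latest of these periods. One of them is indispensable there, so the others have total height less than $\Delta$. Their charging rates therefore sum to at most $2\Delta$. The same holds for periods after $t$.

The final cost is thus at most four times the sum of multiplier times $\Delta$ over all iterations. By (11), and because no piece is overcharged, that sum is at most the cost of $\zeta$. The cost of $\zeta$ is at most $(256/\eta)\sum_\Lambda\varphi_jy_j$. ∎

Applying Lemma 2 separately to each system would lose a factor $|I|$. The next lemma reduces this loss to a logarithm.

**Lemma 3.** *In polynomial time we can find a set $S$ of items, of cost $O(\log(2|I|))\sum_j\varphi_jy_j$, such that $\operatorname{val}_t(S)\ge H_t$ in every system and period.*

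**Proof.** In a given system, associate three ordered lists with each item $j$:

- the items at least as high as $j$ whose intervals end no earlier than $J_j$, by increasing left endpoint;
- the items at least as high as $j$ whose intervals start no later than $J_j$, by decreasing right endpoint;
- the items whose intervals contain $J_j$, by decreasing height.

Let $A(t,h)$ be the set of items active at $t$ with height at least $h$. If $j\in A(t,h)$, then $A(t,h)$ meets each list of $j$ in a prefix.

Of any two items, one appears in a list of the other. Indeed, if the higher item is in neither of the first two lists of the lower item, then its interval lies inside the lower item's interval. Every item also appears in its own lists. Averaging over pairs, weighted by mass, gives the following fact.

> (∗) Every subset of $A(t,h)$ of mass $\mu>0$ contains an item with a list whose prefix in $A(t,h)$ has mass at least $\mu/6$.

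The *test sets* of $j$ are the shortest prefixes of its lists with mass at least $2^l\eta/24$, for $l=0,1,\dots$, when these exist. A *sample* contains at most one item from each group. It *clears* $j$ in the system if it contains at least $y(B)/(2\varepsilon)$ items of every test set $B$ of $j$.

Draw a sample by letting each group independently select its item $j$ with probability $y_j/\varepsilon$. The number $N_B$ of sampled items in $B$ has mean $m_B=y(B)/\varepsilon$ and variance at most $m_B$. The quantity

$$
\Psi_j=\sum_{B\text{ a test set of }j}4(N_B-m_B)^2/m_B^2
$$

is at least one if $j$ is not cleared. Its expectation is at most $3\sum_{l\ge0}96\varepsilon/(2^l\eta)=576\varepsilon/\eta<1/8$.

Put $\Phi=\sum_j\varphi_jy_j$. Let $W$ be the sum of $\varphi_jy_j$ over the system–item pairs not yet cleared, so that initially $W=2|I|\Phi$. While $W>\Phi$, choose a sample with

$$
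\frac{\varepsilon\cdot\text{cost of the sample}}{8\Phi}+\frac1W\sum_{\text{uncleared pairs}}\varphi_jy_j\Psi_j\le\frac14.
$$

The left side has expectation at most $1/4$ and is quadratic in the selection indicators. Conditional expectations therefore give such a sample deterministically. The sample costs at most $2\Phi/\varepsilon$ and divides $W$ by at least four. After $O(\log(2|I|))$ samples, apply Lemma 2 in each system to its uncleared items, at total cost $O(\Phi)$. Let $S$ contain all sampled items and all items returned by Lemma 2.

Fix a system and a period with $H=H_t>0$, and put $\mu(h)=y(A(t,h))$. Then $\int_0^H\mu(h)\,dh=\eta H$. Levels $h$ with $\mu(h)<\eta/2$ contribute at most $\eta H/2$. Call each remaining level *good* if at least half the mass of $A(t,h)$ is cleared, and *bad* otherwise.

**Case 1.** The good levels contribute at least $\eta H/4$. At a good level, (∗) gives a cleared item with a list prefix in $A(t,h)$ of mass at least $\mu(h)/12\ge\eta/24$. This prefix contains a test set of mass at least $\mu(h)/24$. Hence $S\cap A(t,h)$ meets at least $\mu(h)/(48\varepsilon)$ groups. Since $\operatorname{val}_t(S)$ is the integral over $h$ of the number of groups met, it is at least $\eta H/(192\varepsilon)\ge H$.

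**Case 2.** The bad levels contribute at least $\eta H/4$. Then the uncleared items satisfy (10), and Lemma 2 applies. ∎

**Lemma 4.** *In polynomial time we can find customer shipments $\hat X,\hat Y$ and integer trips $\hat Z$ with the following properties.*

*(a) The customers' balance, storage, and truck constraints hold. Moreover, $\hat U_{kit}\le2U_{kit}$, $\hat V_{kit}\le2V_{kit}$, and $\hat X_{ki}[t]\le d_{ki}[\beta]$, where $[\alpha,\beta]$ is the block of lane $k$ containing $t$.*

*(b) $\sum_kf_k\hat Z_k[T]\le O(\log(2|I|))\sum_kf_kZ_k[T]$.*

*(c) Every witness for $L_{it}^+$ has $X_i'[t]\ge\hat X_i[t]$, and every witness for $L_{it}^-$ has $Y_i'[t]\le\hat Y_i[t]$.*

**Proof.** Let $\lambda_j^{i,-}$ be the height of item $j=(k,e)$ in system $(i,-)$, and set

$$
\varphi_j=f_k\Big(1+\sum_i\lambda_j^{i,-}/c\Big).
$$

By (3), (5), and (6), $\varphi_jy_j\le2f_kZ_{ke}$. Obtain $S$ from Lemma 3, and visit customer $k$ at its marks and at its items in $S$.

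Each visit delivers the demand due before the next visit, or through $T$ if there is none. The gap of the first block has no demand, by (5) and (6), so all demand is met. Each visit collects all available returns of product $i$, until the total collected reaches

$$
q_{ki}=2Y_{ki}[T]+\sum_{j\in S\text{ on lane }k}\lambda_j^{i,-}.
$$

Use the fewest trucks that carry these loads.

(a) The bound on $\hat X_{ki}[t]$ holds by construction. A witness for the gap of lane $k$ at $t$ satisfies, for all products at once,

$$
X_{ki}'[t]=X_{ki}'[\beta]\ge d_{ki}[\beta]\ge\hat X_{ki}[t],\qquad Y_{ki}'[t]\le\min\{r_{ki}[\alpha],2Y_{ki}[T]\}\le\hat Y_{ki}[t].
$$

Our inventories at $(k,t)$ are therefore at most those of the witness. The latter fit within $w_k$ and are at most twice those of $\xi$.

(b) The number of trips to $k$ is at most the number of visits plus $\sum_i(d_{ki}[T]+q_{ki})/c$. The total trip cost is at most $(1/\varepsilon+3)\sum_kf_kZ_k[T]+\sum_{j\in S}\varphi_j$.

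(c) In the relevant system, let $m_k$ be the greatest height of an item of $S$ on lane $k$ that is active at $t$, or zero if there is none. Let $E_k=2\sum y_j\lambda_j$, summed over the active items of lane $k$ outside $L_t$. By (9) and Lemma 3,

$$
\sum_kE_k\le H_t\le\sum_km_k.
$$

In system $(i,+)$, (8) and (5) give $\hat X_{ki}[t]\le d_{ki}[\beta]-m_k$ and $X_{ki}'[t]\ge d_{ki}[\beta]-E_k$. In system $(i,-)$, put $n_k=\min\{r_{ki}[\alpha],2Y_{ki}[T]\}$. The same relations give $\hat Y_{ki}[t]\ge n_k+m_k$ and $Y_{ki}'[t]\le n_k+E_k$. Summing over $k$ proves both claims. ∎

We now fix a product and omit its index. Let $U_t=O[t]-d[t]$ and $V_t=r[t]-R[t]$ be its total serviceable and used inventories in $\xi$. Let $Q^+[t]$ be the maximum of $Q'[t]$ over all flows $\xi'\le2\xi$. It is nondecreasing and can be computed by linear programming. Every flow has $Q'[t]+\theta r[t]-d[t]=U_t'+\theta V_t'$, so

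$$
Q^+[T]\le2Q[T],\qquad Q^+[t]+\theta r[t]-d[t]\le2U_t+2\theta V_t.\tag{12}
$$

Call batches $\hat Q,\hat R\ge0$ *admissible* if each mode has at most three times as many positive batches as marks and, for all $t\ge1$,

$$
\hat R_t\le g',\qquad \hat R[t]\le\min\{\hat Y[t-1],2R[T]\},\qquad \hat Q[t]\le Q^+[t],\qquad \hat O[t]\ge\hat X[t].\tag{13}
$$

We give two constructions. The first refurbishes as early as possible. The second keeps serviceable inventory low, and is needed when used products are cheap to store.

**Lemma 5.** *Admissible batches with $r[t]-\hat R[t]\le2V_t$ and $\hat O[t]-d[t]\le2U_t+2\theta V_t$ for all $t$ can be found in polynomial time.*

**Proof.** Set $\hat R[0]=0$ and

$$
\hat R[t]=\min\big\{\hat R[t-1]+g'\mathbf 1[t\text{ is an assessment mark}],\ \hat Y[t-1],\ 2R[T]\big\}.
$$

This sequence is nondecreasing. For $t\ge1$, either $\hat R[t]=2R[T]$, or there is $s\in[1,t]$ such that $\hat R[t]$ equals $\hat Y[s-1]$ plus $g'$ times the number of marks in $(s,t]$.

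Take a witness for the production gap at $t$, the assessment tail at $t$, the set $L_t^+$, and, in the second case, $L_{s-1}^-$. We claim that $R'[t]\le\hat R[t]$. In the first case this is immediate. In the second, $R'[s]\le Y'[s-1]\le\hat Y[s-1]$ by Lemma 4(c), and $R_u'\le g'\min\{1,2y_u^b\}$, so the claim follows from (7). Consequently,

$$
r[t]-\hat R[t]\le V_t'\le2V_t,\qquad \hat X[t]-\theta\hat R[t]\le X'[t]-\theta R'[t]\le Q'[t]\le Q^+[\alpha],
$$

where $[\alpha,\beta]$ is the production block containing $t$.

On this block, define $\hat Q[t]=\max_{0\le t'\le\beta}(\hat X[t']-\theta\hat R[t'])$. This is at most $Q^+[\alpha]$. It vanishes on the first block and increases only at marks. Thus (13) holds, and the remaining bound follows from (12). ∎

**Lemma 6.** *If the supplier is uncapacitated, admissible batches with $\sum_t(\hat O[t]-d[t])\le36\sum_tU_t$ can be found in polynomial time.*

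**Proof.** Identify the delivered units with the points $u\in(0,d[T]]$. Unit $u$ leaves the DC in the first period $\delta(u)$ with $\hat X[\delta(u)]\ge u$. By Lemma 4(a), $\hat X[t]-d[t]\le2U_t$.

For each mode $\sigma$, we *open* its marks and at most two further periods in each block that starts at a mark. We will also define numbers $B_t^\sigma\ge0$, zero unless specified, with $\sum_tB_t^\sigma\le16\sum_tU_t$. Put

$$
\kappa_t=d[t]+4U_t+B_t^a+B_t^b.
$$

Unit $u$ is *$\sigma$-eligible* if the $\sigma$-block containing $\delta(u)$ has an open period $p\le\delta(u)$ with $u\le\kappa_t$ for all $t\in[p,\delta(u)]$. If every unit is made in such a period, then $\hat X[t]\le\hat O[t]\le\kappa_t$, which gives the required inventory bound.

Let $\nu_t^\sigma$ be the measure of the units with $\delta(u)=t$ that are not $\sigma$-eligible. Write $\bar\sigma$ for the other mode.

**Step 1: One block.** Consider a $\sigma$-block $[\alpha,\beta]$ with $\alpha\ge1$. Its units are those with $\delta(u)\in[\alpha,\beta]$. We choose its two extra periods so that every flow $\xi'\le2\xi$ satisfies

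$$
\nu^\sigma(\alpha-1,\beta]\le O'^{\bar\sigma}(\alpha,\beta].\tag{14}
$$

Both choices use the following observation. Suppose that $s\in(\alpha,\beta+1]$, $m>0$, and $d[s-1]+2m\le\kappa_t$ for all $t\in[s,\beta]$. Then one extra period makes all the block's units in $(d[s-1]+m,\,d[s-1]+2m]$ eligible. To see this, open the first $p\in[\alpha,\beta]$ with $\hat X[p]>d[s-1]+m$. If there is none, there are no such units. Otherwise, all of them have $\delta(u)\ge p$, and for $p\le t<s$,

$$
d[s-1]+2m-d[t]\le2(d[s-1]+m-d[t])\le2(\hat X[t]-d[t])\le4U_t.
$$

For the first extra period, let $\beta_k$ be the end of the block of lane $k$ containing $\beta$. Put $D=\sum_kd_k(\beta,\beta_k]$ and $v=d[\beta]+D/2$. Lemma 4(a) gives $\hat X[\beta]\le d[\beta]+D$. If $D>0$, apply the observation with $s=\beta+1$ and $m=D/2$. All the block's units above $v$ are now eligible.

Next, let $t^*$ minimize $d[t]+4U_t$ over $[\alpha,\beta]$. The block's units up to $d[t^*]+4U_{t^*}$ are eligible through period $\alpha$. For $s\in(t^*,\beta]$ and $t\in[s-1,\beta]$, let $n_s(t)$ be the amount that $\xi$ makes by mode $\sigma$ in period $s$ for demands due in $(t,\beta]$. Put $n_s=n_s(s-1)$ and $n=\sum_sn_s$. By (5) and (6),

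$$
\sum_{s\le t}n_s(t)\le U_t,\qquad n_s-n_s(t)\le y_s^\sigma\,d(s-1,t].
$$

Suppose $n>0$. The periods with $n_s<8ny_s^\sigma$ contribute at most $8n\varepsilon\le n/2$ to $n$. Among the other periods with $n_s>0$, choose $s$ to minimize $\sum_{t=s}^\beta n_s(t)/n_s$. This minimum is at most $(2/n)\sum_{t=\alpha}^\beta U_t$. Define $B_t^\sigma=8n\,n_s(t)/n_s$ for $t\in[s,\beta]$. Then

$$
\sum_{t=s}^\beta B_t^\sigma\le16\sum_{t=\alpha}^\beta U_t,\qquad d[s-1]+8n\le d[t]+B_t^\sigma\quad(s\le t\le\beta).
$$

Apply the observation with $m=4n$. Since $B_\beta^\sigma=0$, this gives an interval of length $4n$ inside $(d[t^*],d[\beta]]$ that contains no ineligible unit of the block. Whether or not $n>0$, we have

$$
\nu^\sigma(\alpha-1,\beta]\le\big(v-d[t^*]-\max\{4U_{t^*},4n\}\big)^+.\tag{15}
$$

Now consider how $\xi'$ supplies the demands due in $(t^*,\beta]$ and the demands counted in $D$. At most $U_{t^*}'\le2U_{t^*}$ of their total is made by period $t^*$. By (6), at most $2\varepsilon D$ is delivered after $\beta$, and at most $2n+2\varepsilon D$ is made by mode $\sigma$ in $(t^*,\beta]$. Hence

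$$
O'^{\bar\sigma}(t^*,\beta]\ge d(t^*,\beta]+(1-4\varepsilon)D-2U_{t^*}-2n\ge v-d[t^*]-2U_{t^*}-2n.
$$

Together with (15), this proves (14).

**Step 2: Any two periods.** For $t$ in a block $[\alpha,\beta]$ of the relevant mode, put

$$
C^a(t)=Q^+[\alpha],\qquad C^b(t)=\theta\min\{\hat Y[\alpha-1],2R[T]\},
$$

with value zero if $\alpha=0$. The *$\sigma$-sets at $t$* are the $\sigma$-gap at $t$ and, if $\sigma=b$ and $\alpha\ge1$, the set $L_{\alpha-1}^-$. A witness for them satisfies $O'^\sigma[\beta]\le C^\sigma(t)$. We show that, for both modes and all $0\le t_1\le t_2\le T$,

$$
\hat X[t_1]+\nu^\sigma(t_1,t_2]\le C^\sigma(t_1)+C^{\bar\sigma}(t_2).\tag{16}
$$

Let $[\alpha_1,\beta_1]$ and $[\alpha_2,\beta_2]$ be the $\sigma$-blocks of $t_1$ and $t_2$. Take a witness for the $\sigma$-sets at $t_1$, the $\bar\sigma$-sets at $t_2$, the $\sigma$-gap at $t_2$, $L_{\beta_1}^+$, and $L_{t_2}^+$. These are at most six basic sets.

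If the blocks coincide, the left side of (16) is at most $\hat X[t_2]\le O'[t_2]$, which is at most the right side. Otherwise, the first block gives

$$
\hat X[t_1]+\nu^\sigma(t_1,\beta_1]\le\hat X[\beta_1]\le C^\sigma(t_1)+O'^{\bar\sigma}[\beta_1].
$$

In the last block, for every $t\in[\alpha_2,t_2]$,

$$
\hat X[t_2]\le O'[t_2]=O'[t]+O'^{\bar\sigma}(t,t_2]\le\kappa_t+O'^{\bar\sigma}(\alpha_2,t_2].
$$

Since $\alpha_2$ is open, it follows that $\nu^\sigma(\alpha_2-1,t_2]\le O'^{\bar\sigma}(\alpha_2,t_2]$. Add these two bounds and (14) for the intermediate blocks. The total is at most $C^\sigma(t_1)+O'^{\bar\sigma}[t_2]$, which proves (16).

**Step 3: Assigning modes.** Every unit $u$ is eligible for at least one mode. Indeed, put $t=\delta(u)$, and take a witness for $L_t^+$ and both modes' gaps at $t$. Let $\alpha$ be the later of the two block starts. For all $t'\in[\alpha,t]$, we have $u\le\hat X[t]\le O'[t]=O'[t']$. This forces $\alpha\ge1$ and $u\le d[t']+2U_{t'}\le\kappa_{t'}$.

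Let $F(t)$ be the measure assigned to mode $b$ among the units with $\delta(u)\le t$. We seek $F$ with

$$
\nu_t^a\le F(t)-F(t-1)\le\hat X_t-\nu_t^b,\qquad \hat X[t]-C^a(t)\le F(t)\le C^b(t).
$$

The second pair of bounds forces $F(0)=0$. By the previous paragraph, the increment intervals are nonempty, and any increment in them can be realized with eligible units.

Propagating the bounds forward in time shows that this system is feasible if two conditions hold. First, no lower bound plus the minimum increments may exceed an upper bound at the same or a later period. Second, no upper bound plus the maximum increments may fall below a lower bound at the same or a later period. These conditions are (16) for $\sigma=a$ and $\sigma=b$.

Make each unit in a period that certifies its eligibility. It is then made in the same $\sigma$-block in which it leaves the DC, so $\hat O^\sigma[t]\le C^\sigma(t)$. Finally, $\hat R_t\le r[T]=g'$. Thus (13) holds. ∎

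**Theorem 1.** *If the DC has unlimited storage, a deterministic polynomial-time algorithm finds a feasible plan for $P$ of cost $O(\rho+\log|I|)\,G^*$, where $\rho$ is defined by (4).*

**Proof.** Apply Lemmas 1 and 4. This settles the customer trips and at most doubles the customer holding costs. Fix a product, and let $\mathcal H$ be its holding cost in $\xi$. We choose admissible batches and ship all output to the DC at once. By (13), the DC's serviceable inventory $\hat O[t]-\hat X[t]$ lies between $0$ and $\hat O[t]-d[t]$.

**Case 1.** $h^{DC}\le\rho h^P$. Use Lemma 5, and send each assessed batch to the supplier one period before its assessment. By (13), the DC has these units, and the supplier's inventory is at most $g'\le w^P$. The supplier's holding cost is $h^P\hat R[T]\le2h^PR[T]\le2\mathcal H$. The DC's inventory is at most

$$
(\hat O[t]-d[t])+(r[t]-\hat R[t])\le4(U_t+V_t),
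$$

which costs at most $4\rho\mathcal H$ over the horizon.

**Case 2.** $h^{DC}>\rho h^P$. By (4), the supplier is uncapacitated. Also, $h^{DC}\sum_tU_t+h^P\sum_tV_t\le\rho\mathcal H$. The supplier's inventory will be at most $r[t]-\hat R[t]$.

**Case 2(a).** If $h^P\ge\theta h^{DC}$, use Lemma 5. The supplier's inventory and the DC's serviceable inventory each cost at most $2\rho\mathcal H$.

**Case 2(b).** If $h^P<\theta h^{DC}$, use Lemma 6. The DC's serviceable inventory costs at most $36\rho\mathcal H$. By (12) and (13),

$$
\theta(r[t]-\hat R[t])\le\theta r[t]+\hat Q[t]-d[t]\le2U_t+2\theta V_t,
$$

so the supplier's inventory costs at most $2\rho\mathcal H$.

In both subcases, let $p(t)$ be the last period up to $t$ that is a mark of the supplier lane or immediately precedes an assessment, with $p(t)=0$ if there is none. Set

$$
\hat Y^P[t]=\min\{\hat Y[p(t)],\,2Y^P[T]\}.
$$

By (13) and $R[T]\le Y^P[T]$, every batch arrives in time. Let $\alpha$ start the supplier-lane block containing $t$, and take a witness for its gap and for $L_\alpha^-$. This witness ships at most $\min\{\hat Y[\alpha],2Y^P[T]\}\le\hat Y^P[t]$ to the supplier by period $t$. The DC's used inventory is therefore at most $r[t]-\hat Y^P[t]\le2(V_t-V_t^P)$, which costs at most $2\rho\mathcal H$.

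In all cases, (12) and (13) show that production and refurbishment volumes at most double. Setup costs grow by a factor of at most $3/\varepsilon$. By (6), the supplier lane is used in at most $10Z^P[T]/\varepsilon$ periods. Its total load in each direction is at most $2cZ^P[T]$, so $(10/\varepsilon+4)Z^P[T]$ trips suffice. Summing over products and applying Lemma 1 completes the proof. ∎

## 4. Lower Bounds

In the instances of this section, $\theta_i=1/2$ and only a special customer $0$ has demand. Trips to other customers cost one. Costs not mentioned are zero, and capacities not mentioned are too large to bind.

**Theorem 2.** *For every fixed $\gamma>0$, it is NP-hard to approximate $P$ within $(1-\gamma)\ln|I|$, even with $T=2$, unlimited storage, and no holding costs.*

**Proof.** Set cover with $n$ elements is NP-hard to approximate within $(1-\gamma)\ln n$ (Dinur and Steurer 2014). Create a product for each element and a customer for each set. In period 1, each such customer returns two units of every product in its set. In period 2, customer $0$ demands one unit of every product. Let each $s_i^a$ equal the number of sets. A plan without production must visit a cover in period 1, and every cover gives such a plan. A plan with production costs at least as much as any cover. Hence $G^*$ is the minimum size of a cover. ∎

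The stronger lower bound uses *Label Cover*. An instance has a biregular bipartite graph with sides $\mathcal U,\mathcal V$, an alphabet $\Sigma$, and a map $\pi_{uv}:\Sigma\to\Sigma$ on each edge. An edge is satisfied if $\pi_{uv}$ sends the label of $u$ to the label of $v$. The *value* is the largest fraction of edges that a labeling can satisfy.

Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\operatorname{polylog}n})$, for each fixed $\gamma>0$ no polynomial-time algorithm distinguishes value one from value at most $2^{-\log^{1-\gamma}N_0}$ on instances of size $N_0$ (Arora et al. 1998, Raz 1998; see Feige 1998 for regularity). We may assume $|\mathcal U|=|\mathcal V|=n$. To arrange this, copy each left vertex $|\mathcal V|$ times and each right vertex $|\mathcal U|$ times, and join all copies of adjacent vertices. The value is unchanged.

We first build a multiproduct transportation problem. Choose a prime $p$ between $4|\Sigma|^4$ and $8|\Sigma|^4$. The plane $\mathbb F_p^2$ has $p^2$ points $q$ and $p^2$ nonvertical lines $\ell$. Create

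- *sources* $(\alpha,\ell)$, for $\alpha\in\Sigma\cup\{*\}$;
- *early slots* $(u,q)$, for $u\in\mathcal U$;
- *late slots* $(v,\beta,q)$, for $v\in\mathcal V$ and $\beta\in\Sigma$.

A triple $(m,m',x)\in\mathbb F_p^3$ specifies the line with slope $m$ and intercept $m'$, together with its point $(x,mx+m')$. Assign a triple to each index $j\in\Sigma\cup\{0,*\}$ by evaluating three independent random polynomials of degree at most two, using a different field element for each index. The resulting pairs $(\ell_j,q_j)$ are uniform incident pairs and are three-wise independent. There are $p^9$ outcomes.

Create one product for each edge $uv$ and each outcome. Writing $\pi=\pi_{uv}$, this product has

- one unit of supply at $(\alpha,\ell_{\pi(\alpha)})$ for each $\alpha\in\Sigma$, and one at $(*,\ell_*)$;
- one unit of demand at $(u,q_0)$, and $|\pi^{-1}(\beta)|$ units at $(v,\beta,q_\beta)$ for each $\beta\in\Sigma$.

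A *link* is a source–slot pair. A set of links is *sufficient* if every product can meet its demands along these links, with sources $(*,\ell)$ serving only late slots. The set of all links is sufficient. Let $S^*$ be the minimum size of a sufficient set.

**Lemma 7.** *If the Label Cover instance has value one, then $S^*\le3np^4$. If it has value $\omega$, then $S^*\ge np^4/(2\sqrt\omega)$.*

**Proof.** Let $\chi$ satisfy all edges. Link all sources $(\chi(u),\cdot)$ to all slots $(u,\cdot)$, and all sources $(*,\cdot)$ to all slots $(v,\chi(v),\cdot)$. Also link $(\alpha,\ell)$ to $(v,\beta,q)$ whenever $\alpha\in\Sigma$ and $q\in\ell$. This uses at most $2np^4+n|\Sigma|^2p^3\le3np^4$ links. For each product, its source with label $\chi(u)$ serves the early slot, and its source $*$ serves the slot with label $\chi(v)$. Every other source $\alpha$ serves the slot with label $\pi(\alpha)$.

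Conversely, take a sufficient set of $\kappa np^4$ links. Let $A_{u\alpha}$ be $p^{-4}$ times the number of links between $(\alpha,\cdot)$ and $(u,\cdot)$, for $\alpha\in\Sigma$. Let $B_{v\beta}$ be $p^{-4}$ times the number of links at $(v,\beta,\cdot)$.

Fix an edge $uv$. For each outcome, take an integral feasible transportation flow. Some source with label $\alpha\in\Sigma$ serves the early slot. Put $\beta=\pi(\alpha)$. The remaining sources in $\pi^{-1}(\beta)$ cannot fill slot $(v,\beta,q_\beta)$, so that slot is linked to one of the product's sources $(\alpha',\ell_j)$ with $j\ne\beta$.

Fix such a pair $(\alpha,\alpha')$. There are at most $|\Sigma|^2$ of them. Let $f(\ell)$ be the fraction of slots $(u,\cdot)$ linked to $(\alpha,\ell)$, and let $g(q)$ be the fraction of sources $(\alpha',\cdot)$ linked to $(v,\beta,q)$. By independence of the indices $0,\beta,j$, both links are present with probability $\mathbb E[f(\ell_\beta)g(q_\beta)]$.

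The points of a random line at distinct abscissas are pairwise independent. The average of $g$ along the line therefore has mean $\mathbb Eg$ and variance at most $1/p$. It follows that

$$
\mathbb E[f(\ell_\beta)g(q_\beta)]\le\mathbb Ef\cdot\mathbb Eg+p^{-1/2}.
$$

A union bound over the pairs gives

$$
1\le\sum_\alpha A_{u\alpha}B_{v,\pi(\alpha)}+|\Sigma|^2p^{-1/2}\le\sum_\alpha A_{u\alpha}B_{v,\pi(\alpha)}+\frac12.
$$

Put $A_u=\sum_\alpha A_{u\alpha}$ and $B_v=\sum_\beta B_{v\beta}$. By regularity, the average of $A_u+B_v$ over edges is at most $\kappa$. At least half the edges thus have $A_u+B_v\le2\kappa$, and hence $A_uB_v\le\kappa^2$. Label the vertices independently, with probabilities proportional to $A_{u\alpha}$ and $B_{v\beta}$. Each of these edges is satisfied with probability at least $1/(2\kappa^2)$. Therefore $\omega\ge1/(4\kappa^2)$. ∎

**Theorem 3.** *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\operatorname{polylog}n})$, for every fixed $\gamma>0$ no polynomial-time algorithm approximates $P$ within $2^{\log^{1-\gamma}N}$ on inputs of size $N$. This holds in each of the following classes:*

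*(a) instances with unlimited storage, uncapacitated suppliers, and $\rho\le T$;*

*(b) instances with storage limits, including $w^{DC}=0$, and no holding costs.*

**Proof.** Make each source a customer, and represent each unit of supply by two returned units. Number the slots $1,\dots,J$, with the $J_0$ early slots first. Let $\Lambda$ be the number of source–slot pairs, and set every $s_i^a=\Lambda$. In both classes we will show that

$$
S^*\le G^*\le S^*+2.\tag{17}
$$

Since $S^*\le\Lambda$, the lower bound needs proof only for plans of cost less than $\Lambda$. These plans have no production.

**Case (a).** Let $D$ be the total demand of all products, and put $h=1/(2D)$, $\Delta=2D\Lambda$, and $T=J\Delta$. Customer $0$ has the demand of slot $j$ in period $j\Delta$. Returns arise in period $J_0\Delta+1$ at sources $(*,\ell)$, and in period 1 at the other sources. The holding cost is $h$ at the DC, the suppliers, and customer $0$, and is $h/T$ at the sources. Thus $\rho=T$.

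Given a sufficient set, visit source $k$ in period $j\Delta-1$ for each link $(k,j)$. Send the required returns directly to the suppliers, and deliver the refurbished units in the next period. Holding costs total at most two, so $G^*\le S^*+2$.

Given a plan of cost less than $\Lambda$, link $k$ to $j$ if $k$ is visited in $((j-1)\Delta,j\Delta]$. The number of links is at most the plan's cost. Demand served from an unlinked source incurs holding cost at least $h\Delta=\Lambda$ per unit, so less than one unit is served in this way. By integrality of maximum flows, the links are sufficient.

**Case (b).** Put $T=J+1$, $w^{DC}=w_0=0$, and $w_i^P=2|\Sigma|$. Let $e_{ij}\le|\Sigma|$ be the demand of product $i$ at slot $j$. For $j=1,\dots,J$, customer $0$ returns $2(|\Sigma|-e_{ij})$ units in period $j$ and demands $|\Sigma|$ units in period $j+1$. Returns arise in period $J_0+1$ at sources $(*,\ell)$, and in period 1 at the other sources.

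A sufficient set gives a plan with one visit in period $j$ for each link $(k,j)$. Conversely, a plan without production must assess at least $2|\Sigma|$ units of every product in each period $2,\dots,T$. This is the supplier's entire storage capacity, so exactly $2|\Sigma|$ units reach the supplier in each period $j\le J$. Neither the DC nor customer $0$ can store anything. The sources visited in period $j$ therefore provide exactly $2e_{ij}$ units, and the visits form a sufficient set.

This proves (17) in both cases. By Lemma 7, the optimal costs for Label Cover value one and for value at most $\omega$ differ by a factor of at least $1/(8\sqrt\omega)$. Both constructions have polynomial size. The theorem follows from the hardness of Label Cover with parameter $\gamma/2$. ∎

## 5. Concluding Remarks

For the PDP with bidirectional flows and reuse, with unlimited DC storage and bounded $\rho$, the best polynomial-time error ratio grows logarithmically with the number of products unless P = NP. It does not depend on the horizon or the number of customers. When the DC is small or expensive, pickups must be synchronized with deliveries, and the problem becomes Label Cover hard. In particular, under the assumption of Theorem 3, the dependence on $\rho$ cannot be made polylogarithmic.

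Several questions remain. First, our algorithm uses the ellipsoid method and has very large constants. It establishes which guarantees are possible, but we have not tested it, and it gives no bound for the heuristic of Lei et al. (2009). Second, Lemma 6 removes the condition on the supplier's holding cost only for uncapacitated suppliers, and we do not know whether that condition is needed for capacitated ones. Third, Theorem 3 uses many products, so it does not rule out a constant factor for a fixed number of products with an arbitrary DC.
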